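# The Asymptotically Optimal Competitive Ratio for Age of Information Plus Transmission Cost with Known Mean and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node generates updates with i.i.d. inter-generation times of mean $\mu$ and variance $\sigma^2$, and minimizes the average age of information plus $\rho c$ times its transmission rate. Saurav and Vaze gave a policy with competitive ratio at most $\max\{2,1+\sigma^2/\mu^2\}$. We determine how far this guarantee can be improved when transmissions are expensive. For fixed $\mu,\sigma>0$ and $\rho c\to\infty$, the best competitive ratio under the worst distribution is
$$1+(\kappa+o(1))\,\frac{\sigma^2}{2\mu\sqrt{2\rho c}},$$
where $\kappa\in(0.295,0.296)$ is determined by a Riccati equation. The lower bound holds for all causal policies, including randomized ones that know the distribution. It is attained by a deterministic policy that knows only $\mu$, $\sigma$ and $\rho c$, and that sometimes stores an update before sending it. Storing is necessary: for policies that send an update at once or never, the optimal constant in the same limit is exactly $3/8$.

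## I. Introduction

A sensor that pays for each transmission cannot forward every update it generates. It has to balance this cost against the age of information (AoI) at the monitor, without knowing when its next update will appear. The competitive ratio measures the resulting loss relative to an offline policy that knows all generation times.

Saurav and Vaze [1] studied this problem for renewal arrivals. For Poisson arrivals, they showed that an optimal causal policy sends each update immediately or never, and that its competitive ratio tends to $1$ as the transmission cost grows. For general arrivals, they proved the bound $\max\{2,1+\sigma^2/\mu^2\}$, and observed that storing an update may help, since waiting reveals information about the next arrival.

This leaves two questions. What is the best ratio that can be guaranteed from the mean and the variance? How much is gained by storing updates? We answer both to first order in the regime where the ideal time between transmissions, $\sqrt{2\rho c}$, is large compared with $(\mu^2+\sigma^2)/\mu$.

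### A. Related Work

*1) Stochastic arrivals:* The closest work is [1], whose model we use. It was extended to multiple sources with transmission delays in [2], with competitive ratio $\max\{4,3+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$. An example in [2] shows that the variance term is needed for the policy proposed there, but it does not constrain other policies. Threshold and index policies for Bernoulli arrivals without a buffer are studied in [3], [4]. Deliberate waiting is known to reduce AoI when service takes time [5], [6]. In our model delivery is instantaneous, and waiting serves only to detect a long gap in the arrivals.

*2) Arbitrary inputs:* For adversarial transmission opportunities, [7] gives an asymptotically $e/(e-1)$-competitive randomized policy and [8] gives a $3$-competitive policy. Both use the connection with TCP acknowledgment [9]. Causal and offline costs for TCP acknowledgment with Poisson requests are compared in [10].

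*3) Rent-or-buy problems and prophet inequalities:* Deciding when to send a stored update is a ski-rental problem. We solve the resulting game with equalizing strategies, a standard method for ski rental [11] that has also been used under moment constraints [12]. Our result is similar in spirit to the sharp i.i.d. prophet inequality [13] and to prophet inequalities in terms of variances [14], although it does not use them.

We are not aware of earlier matching bounds on the competitive ratio in the general renewal model of [1].

### B. Our Contributions

Let
$$L=\sqrt{2\rho c},\qquad \alpha=\frac{\mu^2+\sigma^2}{2\mu L},\qquad \beta=\frac{\sigma^2}{2\mu L}.$$
The following results hold as $\alpha\to0$, uniformly in $\mu,\sigma>0$.

- We construct a distribution with the given mean and variance under which every causal policy has competitive ratio at least $1+\kappa\beta-o(\alpha)$ (Theorem 2). Besides short gaps and rare long gaps, it contains gaps of intermediate length with a tail of order $1/x$. These add little variance, but they make a short silence an unreliable sign of a long gap.
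- We give a timer policy with competitive ratio at most $1+\kappa\beta+O(\alpha^{6/5})$ for every distribution with that mean and variance (Theorem 1).
- For policies that never store an update, the optimal ratio is $1+\frac38\beta+o(\alpha)$ (Theorem 3). The largest factor by which the best such policy can be worse than the best causal policy is $1+\frac8{27}\beta+o(\alpha)$ (Theorem 4).

These expansions identify the leading term of the excess over $1$ whenever $\sigma/\mu$ is bounded away from zero. The hard distributions depend on $\rho c$. We do not determine the optimal ratio for moderate $\alpha$.

## II. System Model

Packet $i$ is generated at time $t_i$, with $t_1=0$. The inter-generation times $X_i=t_{i+1}-t_i$ are i.i.d. with distribution $\mathcal D$ on $(0,\infty)$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. A transmitted packet is received instantly. The AoI $\Delta(t)$ is $t$ minus the generation time of the newest received packet, and $\Delta(0)=0$. Each transmission costs $c>0$ and has weight $\rho>0$.

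If a policy $\pi$ makes $N(t)$ transmissions by time $t$, its average cost is
$$\Gamma^\pi=\mathbb E\left[\limsup_{t\to\infty}\frac1t\Big(\int_0^t\Delta(u)\,du+\rho c\,N(t)\Big)\right].$$
Let $\Pi$ be the set of causal, possibly randomized, policies. Let $\Pi_{NB}\subset\Pi$ consist of those that transmit each packet at its generation time or never. Let $\Gamma_{OFF}$ be the infimum of the average cost over offline policies. As in the proofs of [1], the competitive ratio compares long-run costs under $\mathcal D$:
$$CR(\pi,\mathcal D)=\Gamma^\pi/\Gamma_{OFF}.$$

**Remark 1.** Measuring time in units of $L$ leaves all ratios unchanged. Hence we assume $L=1$, i.e., $\rho c=1/2$. Then
$$\mathbb E[X^2]=2\alpha\mu,\qquad \sigma^2=2\beta\mu,\qquad \beta\le\alpha,\qquad \mu\le2\alpha .$$

**Definition 1.** The $i$th *frame* is $[t_i,t_{i+1})$. Its *lag* $S_i$ is the AoI just before $t_i$, with $S_1=0$.

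If a policy transmits during frame $i$, we may let its first transmission in that frame carry packet $i$, and delete the others. This does not increase the cost on any sample path. A policy is therefore described by *timers* $W_i\in[0,\infty]$: it sends packet $i$ at time $t_i+W_i$ if $W_i<X_i$, and sends nothing in frame $i$ otherwise. In the first case $S_{i+1}=X_i$, and in the second $S_{i+1}=S_i+X_i$. The cost of frame $i$ is
$$\tfrac12X_i^2+S_i\min\{W_i,X_i\}+\tfrac12\mathbf 1\{W_i<X_i\}.\tag{1}$$

Let $\mathcal F_i$ be generated by $X_1,\dots,X_{i-1}$ and the policy's randomness. For a causal policy, $S_i$ and $W_i$ are $\mathcal F_i$-measurable, while $X_i$ is independent of $\mathcal F_i$. For a policy in $\Pi_{NB}$, we have $W_i\in\{0,\infty\}$.

Let $J_n$ be the cost of the first $n$ frames, and let $\tau_n=X_1+\dots+X_n$. Since $\tau_n/n\to\mu$ almost surely (a.s.), we have $\Gamma^\pi=\mathbb E[\bar J]$, where $\bar J=\limsup_n J_n/\tau_n$.

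We use the strong law for martingales [15] in the following form. If $\zeta_i$ is $\mathcal F_{i+1}$-measurable and $\sup_i\mathbb E[\zeta_i^2]<\infty$, then
$$\frac1n\sum_{i\le n}\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_i]\big)\to0\quad\text{a.s.}\tag{2}$$

## III. Reduction to a Single-Frame Game

We first write the cost as a policy-independent term plus nonnegative losses. We then show that the lag is nearly uniform under every good policy. This reduces the problem to a game played within one frame, which we solve exactly.

Let $u_+=\max\{u,0\}$, and define
$$g(x)=\tfrac12(x-1)_+^2,\qquad h(x)=x-\tfrac12x^2+g(x)=\tfrac12-\tfrac12(1-x)_+^2 .$$
The *loss* of a frame with lag $s$, timer $w$ and length $x$ is
$$\ell(s,w,x)=\begin{cases}g(s+x)-g(s)-g(x),&x\le w,\\[2pt] sw+\tfrac12(1-s)_+^2,&x>w.\end{cases}$$
It is nonnegative because $g$ is convex and $g(0)=0$. Write $\ell_i=\ell(S_i,W_i,X_i)$, and let $\Gamma_0=1+\mathbb E[g(X)]/\mu$. Note that $1\le\Gamma_0\le1+\alpha$.

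**Lemma 1.** For every causal or offline policy,
$$\bar J=\Gamma_0+\limsup_n\frac1{n\mu}\sum_{i\le n}\ell_i\quad\text{a.s.}$$
In particular, $\Gamma_{OFF}\ge\Gamma_0$.

*Proof.* Substitution shows that, whether or not $W_i<X_i$, the cost (1) equals
$$X_i+g(X_i)+\ell_i+h(S_i)-h(S_{i+1}).$$
Sum over $i$, and use the boundedness of $h$ and the strong law of large numbers. ∎

Let $TV(\varphi)$ denote the total variation of a function $\varphi$ on $[0,\infty)$.

**Lemma 2.** Let $\alpha\le\varepsilon\le3$. For every causal policy, the following hold a.s. on the event $\{\bar J\le1+\varepsilon\}$.

1. The asymptotic fraction of frames that contain a transmission is at most $8\mu$.
2. For every $\varphi$ of bounded variation,
$$\limsup_n\Big|\frac1n\sum_{i\le n}\varphi(S_i)-\int_0^1\varphi(s)\,ds\Big|\le12\sqrt\varepsilon\;TV(\varphi).$$

*Proof.* Split the first $n$ frames into cycles, starting a cycle at frame 1 and at each frame that contains a transmission. Suppose there are $N$ cycles. Let $T_j$ be the length of cycle $j$, and $M_j$ the length of its longest frame.

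Within a cycle, the AoI is at least the time since the cycle began. Hence $J_n\ge\frac12\sum_jT_j^2+\frac12(N-1)$, which gives
$$N\le2J_n+1,\qquad \sum_j(T_j-1)^2\le2(J_n-\tau_n)+1.$$
Thus $\limsup N/\tau_n\le8$, proving the first claim.

Fix $u\ge0$. The lag of every frame of a cycle, except possibly the first, equals the time since the cycle began. So the total length of the frames of cycle $j$ with lag at most $u$ differs from $\min\{u,T_j\}$ by at most $M_j$. Also,
$$|\min\{u,T_j\}-T_j\min\{u,1\}|\le2|T_j-1|.$$
Summing over cycles and using the Cauchy–Schwarz inequality,
$$\Big|\sum_{i\le n}X_i\mathbf 1\{S_i\le u\}-\tau_n\min\{u,1\}\Big|\le\sqrt N\Big[\Big(\sum_{i\le n}X_i^2\Big)^{1/2}+2\Big(\sum_j(T_j-1)^2\Big)^{1/2}\Big].$$
After division by $\tau_n$, the right side has limit superior at most $\sqrt8(\sqrt{2\alpha}+2\sqrt{2\varepsilon})\le12\sqrt\varepsilon$. By (2), we may replace $X_i$ by $\mu$ on the left, simultaneously for all rational $u$.

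By monotonicity in $u$, the empirical distribution function of the lags is therefore asymptotically within $12\sqrt\varepsilon$ of $\min\{u,1\}$, uniformly in $u$. The second claim follows by writing $\varphi$ as a difference of monotone functions, each of which is a constant plus a mixture of indicators of half-lines (Koksma's inequality). ∎

Lemmas 1 and 2 suggest the following game. The lag $s$ is uniform on $[0,1]$. The node chooses a timer $w(s)$. An adversary chooses a measure on frame lengths, subject to a budget on its second moment. The next lemma defines the constants of the solution.

**Lemma 3.** There exist $\kappa\in(0.295,0.296)$, $x_1\in(0.61,0.63)$ and a smooth function $y:[0,x_1]\to(0.84,1]$, with $y(0)=1$ and $-\kappa\le y'<0$, such that
$$h(x)\,y'(x)=\tfrac12\big(x+y(x)-1\big)^2-\kappa x,\tag{3}$$
and, with $y_1=y(x_1)$ and $x_2=y_1^2/(2\kappa)$,
$$y_1(x_2-x_1)=\tfrac12,\tag{4}$$
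$$\frac{\kappa x_1^2}2-\frac{(x_1+y_1-1)^3}6+\frac{y_1^4}{8\kappa}-\frac{y_1^2}2+\frac{y_1^3}6=0.\tag{5}$$

*Proof.* See Appendix A. ∎

By (4), $1<x_2<2$. Numerically, $x_1\approx0.62$, $y_1\approx0.85$ and $x_2\approx1.21$. We will use the identity
$$sw+\tfrac12(1-s)^2=h(w)+\tfrac12(s+w-1)^2,\qquad 0\le w\le1.\tag{6}$$

The node's strategy in the game is
$$w^*(s)=\begin{cases}\infty,&0\le s<y_1,\\ y^{-1}(s),&y_1\le s<1.\end{cases}$$
Its mean loss in a frame of length $x$ is $R(x)=\int_0^1\ell(s,w^*(s),x)\,ds$.

**Lemma 4.** For all $x>0$, $R(x)\le\kappa x^2/2$. Equality holds on $(0,x_1]\cup\{x_2\}$.

*Proof.* For $x\le x_1$, the timer expires exactly when $s>y(x)$. Since $x+y(x)\ge1$,
$$R(x)=\int_{y(x)}^1\Big(sw^*(s)+\tfrac12(1-s)^2\Big)ds+\tfrac16\big(x+y(x)-1\big)^3 .$$
By (6) and (3), $R'(x)=-h(x)y'(x)+\frac12(x+y(x)-1)^2=\kappa x$. As $R(0+)=0$, equality holds on $(0,x_1]$.

For $x\ge x_1$,
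$$R(x)=\frac{\kappa x_1^2}2-\frac{(x_1+y_1-1)^3}6+\int_0^{y_1}\big(g(s+x)-g(x)\big)ds.$$
When $x\ge1$, the integral equals $y_1^2(x-1)/2+y_1^3/6$.

Put $D(x)=R(x)-\kappa x^2/2$. On $[x_1,1]$, the derivative $D'(x)=\frac12(x+y_1-1)^2-\kappa x$ is convex. It is negative at $x_1$ by (3), and equals $\kappa(x_2-1)>0$ at $1$. On $[1,\infty)$, $D'(x)=\kappa(x_2-x)$. Thus, starting from $x_1$, $D$ decreases, then increases until $x_2$, and then decreases. Finally, $D(x_1)=0$, and $D(x_2)=0$ by (5). ∎

The adversary's strategy is the measure $\Lambda$ on $(0,\infty)$ whose tail $\bar\Lambda(w)=\Lambda((w,\infty))$ is
$$\bar\Lambda(w)=\begin{cases}\exp\Big(\int_w^{x_1}\frac{y(u)}{h(u)}\,du\Big),&0<w\le x_1,\\ 1,&x_1\le w<x_2,\\ 0,&w\ge x_2.\end{cases}$$
It has density $\bar\Lambda y/h$ on $(0,x_1)$ and a unit atom at $x_2$. Since $1/u\le y(u)/h(u)\le1/u+1$, we have $x_1/w\le\bar\Lambda(w)\le e\,x_1/w$ on $(0,x_1]$. So $\Lambda$ has infinite mass, but $m_2=\int x^2\,d\Lambda$ is finite.

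For $0\le s<1$, define
$$f_s(w)=\int\ell(s,w,x)\,\Lambda(dx),\qquad V(s)=\inf_{w\in[0,\infty]}f_s(w).$$

**Lemma 5.** The timer $w^*(s)$ minimizes $f_s$. Moreover, $V(s)\le m_2/2$ and $\int_0^1V(s)\,ds=\kappa m_2/2$.

*Proof.* We have $f_s(0)=\infty$. For $0<w\le x_1$,
$$f_s(w)=\int_{(0,w]}g(s+x)\,\Lambda(dx)+\bar\Lambda(w)\Big(sw+\tfrac12(1-s)^2\Big).$$
Differentiating and using (6),
$$f_s'(w)=\bar\Lambda(w)\Big[s-y(w)-\frac{y(w)}{2h(w)}(1-s-w)_+^2\Big].$$
This is negative if $s<y(w)$. If $s\ge y(w)$, then $s+w\ge1$, so it is nonnegative. Hence the minimum over $(0,x_1]$ is at $y^{-1}(s)$ when $s\ge y_1$, and at $x_1$ when $s<y_1$.

On $[x_1,x_2)$ the function $f_s$ is nondecreasing, and on $[x_2,\infty]$ it is constant. By (4),
$$f_s(\infty)-f_s(x_1)=s(x_2-x_1)-\tfrac12=(x_2-x_1)(s-y_1).$$
This proves that $w^*(s)$ is a minimizer.

Since $g(s+x)\le x^2/2$, we have $V(s)\le f_s(\infty)\le m_2/2$. Finally, $\int_0^1V\,ds=\int R\,d\Lambda$ by Tonelli's theorem, and $\Lambda$ is carried by the set on which Lemma 4 holds with equality. ∎

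Lemmas 4 and 5 show that $\kappa$ is the value of the game. In particular, it is unique.

## IV. Causal Policies

### A. A Timer Policy for Packet Transmission

We delay every finite timer $w^*(s)$ by $\eta=\alpha^{1/5}$, so that frames of length comparable to $\mu$ do not trigger it.

> **Algorithm 1:** Timer policy $\pi_T$ (time in units of $L$).
>
> Whenever a packet is generated, cancel any running timer, and let $s$ be the current AoI.
> 1. If $s\ge1$, transmit the packet immediately.
> 2. If $y_1\le s<1$, store the packet, and transmit it after time $\eta+y^{-1}(s)$ unless a new packet is generated first.
> 3. If $s<y_1$, discard the packet.

**Theorem 1.** There are absolute constants $C,\alpha_0>0$ such that, if $\alpha\le\alpha_0$, then for every $\mathcal D$ with mean $\mu$ and variance $\sigma^2$,
$$CR(\pi_T,\mathcal D)\le1+\kappa\beta+C\alpha^{6/5}.$$

*Proof.* Let $q_x(s)$ be the loss of $\pi_T$ in a frame with lag $s$ and length $x$. It vanishes for $s\ge1$. We bound its supremum, variation and integral.

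If $x\le\eta$, then $q_x(s)=g(s+x)$ for $s<1$. So $\sup q_x\le x^2/2$, $TV(q_x)\le x^2$, and $\int_0^1q_x=x^3/6\le\eta x^2/2$.

Now let $x>\eta$, and put $x'=x-\eta$. The timer expires on $I=\{s<1:w^*(s)<x'\}$, which is an interval with right endpoint $1$ and length at most $\kappa x'$.

- To the left of $I$, $q_x(s)=g(s+x)-g(x)$ is nondecreasing and at most $x$.
- On $I$, $q_x(s)=s(\eta+w^*(s))+\frac12(1-s)^2$. This is at most $2x$, since $1-s\le w^*(s)\le\min\{x,1\}$. It is decreasing, since its derivative is at most $2-y_1/\kappa<0$.

Hence $\sup q_x\le2x$ and $TV(q_x)\le4x$.

To bound the integral, compare $q_x(s)$ with $\ell(s,w^*(s),x')$. The difference is $s\eta$ on $I$, and at most $\eta(s+x-1)_+$ elsewhere. Since $\int_0^1(s+x-1)_+ds\le x^2/2$, Lemma 4 gives
$$\int_0^1q_x\le\frac{\kappa x'^2}2+\kappa\eta x'+\frac{\eta x^2}2\le\frac{(\kappa+\eta)x^2}2 .$$

On $\{X>\eta\}$ we have $X-\mu\ge(1-\mu/\eta)X$, and $\mu/\eta\le2\alpha^{4/5}$. Therefore, for any $\theta\in[0,1]$,
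$$\frac1\mu\,\mathbb E\Big[\big(\theta\mathbf 1\{X>\eta\}+\eta\big)\frac{X^2}2\Big]\le\frac{\theta\beta}{(1-\mu/\eta)^2}+\eta\alpha=\theta\beta+O(\alpha^{6/5}).\tag{7}$$

Let $\varphi(s)=\mathbb E[q_X(s)]/\mu$. Using (7) and $\mathbb E[X;X>\eta]\le2\alpha\mu/\eta$, we obtain
$$\sup\varphi\le5\alpha^{4/5},\qquad TV(\varphi)\le10\alpha^{4/5},\qquad \int_0^1\varphi\le\kappa\beta+O(\alpha^{6/5}).$$

Since $\ell_i\le2X_i$, Lemma 1 and (2) give $\bar J=\Gamma_0+\limsup_n\frac1n\sum_{i\le n}\varphi(S_i)$ a.s. In particular, $\bar J\le1+6\alpha^{4/5}$. Applying Lemma 2 with $\varepsilon=6\alpha^{4/5}$ improves this to
$$\bar J\le\Gamma_0+\kappa\beta+O(\alpha^{6/5}).$$
The theorem follows because $\Gamma_{OFF}\ge\Gamma_0\ge1$. ∎

### B. A Lower Bound for All Causal Policies

We now turn a strategy of the adversary into an inter-generation distribution. Most frames are short and of equal length, and the rest are drawn from that strategy. The next lemma shows that the two moments can be matched, and that an offline policy then incurs almost no loss.

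**Lemma 6.** Fix $\xi>0$ and a finite nonzero measure $\Lambda_0$ on $[\xi,2]$, with mass $|\Lambda_0|$ and second moment $m$. For all sufficiently small $\alpha$, there exist $r\in[2\beta/m,\,2\alpha/m]$ and $b\in[\mu/2,\mu]$ such that
$$\mathcal D=(1-r\mu|\Lambda_0|)\,\delta_b+r\mu\Lambda_0$$
has mean $\mu$ and variance $\sigma^2$. Under $\mathcal D$, we have $\Gamma_{OFF}\le\Gamma_0+o(\alpha)$. The smallness condition and the error bound depend only on $\Lambda_0$.

*Proof.* See Appendix B. ∎

**Theorem 2.** For every $\gamma>0$ there is $\alpha_0>0$ with the following property. Whenever $\alpha\le\alpha_0$, there is a distribution $\mathcal D$ with mean $\mu$ and variance $\sigma^2$ such that every $\pi\in\Pi$ satisfies
$$CR(\pi,\mathcal D)\ge1+\kappa\beta-\gamma\alpha .$$

*Proof.* We may assume $\gamma<\kappa$. Put $\gamma'=\gamma/2$. Since $\bar\Lambda(0+)=\infty$, we can choose $\xi\le\gamma'$ with $\bar\Lambda(\xi)\gamma'^2\ge m_2$. Let $\Lambda_0$ be the restriction of $\Lambda$ to $(\xi,\infty)$, and take $\mathcal D$ from Lemma 6. Then $m\le m_2$, so $r\ge2\beta/m_2$.

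Define
$$\varphi(s)=\inf_{w\in[0,x_2]}\int\ell(s,w,x)\,\Lambda_0(dx)\qquad\text{for }s\le1-\gamma',$$
and $\varphi(s)=0$ otherwise. Timers larger than $x_2$ give the same integral as $x_2$. On $[0,1-\gamma']$, $\varphi$ is an infimum of uniformly Lipschitz functions, so $TV(\varphi)$ is bounded in terms of $\gamma$ alone.

We claim that $\varphi(s)\ge V(s)$ for $s\le1-\gamma'$. If $w\ge\xi$, the integral equals $f_s(w)$, because frames of length at most $\xi$ have zero loss. If $w<\xi$, it is at least $\bar\Lambda(\xi)\gamma'^2/2\ge m_2/2\ge V(s)$. This proves the claim, and Lemma 5 gives
$$\int_0^1\varphi\ge(\kappa-\gamma')\,m_2/2 .$$

Let $\pi$ be any causal policy. The variables $\ell_i\mathbf 1\{S_i<1\}$ are bounded. Since $X_i$ is independent of $\mathcal F_i$, their conditional means given $\mathcal F_i$ are at least $r\mu\varphi(S_i)$. On $\{\bar J\le1+3\alpha\}$, Lemma 1, (2) and Lemma 2 therefore give, a.s.,
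$$\bar J\ge\Gamma_0+r\Big(\int_0^1\varphi-12\sqrt{3\alpha}\;TV(\varphi)\Big)\ge\Gamma_0+(\kappa-\gamma')\beta-o(\alpha).$$
On the complementary event, $\bar J>1+3\alpha\ge\Gamma_0+\beta$, so the final bound holds there too. The error term does not depend on $\pi$.

Take expectations and divide by $\Gamma_{OFF}\le\Gamma_0+o(\alpha)$. Since $\Gamma_0=1+O(\alpha)$ and $\beta\le\alpha$, we get $CR(\pi,\mathcal D)\ge1+\kappa\beta-\gamma'\alpha-o(\alpha)$. This proves the theorem. ∎

Returning to the original units, Theorems 1 and 2 give the main result.

**Corollary 1.** For fixed $\mu,\sigma>0$,
$$\lim_{\rho c\to\infty}\sqrt{2\rho c}\,\Big(\sup_{\mathcal D}\inf_{\pi\in\Pi}CR(\pi,\mathcal D)-1\Big)=\frac{\kappa\sigma^2}{2\mu},$$
where $\mathcal D$ ranges over distributions with mean $\mu$ and variance $\sigma^2$. The same limit holds with $\sup$ and $\inf$ interchanged.

**Remark 2.** The general-distribution result of [1] assumes a density. Theorem 2 also holds within that class, after two changes to the construction.

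First, spread the atom of $\Lambda_0$ uniformly over $[x_2,x_2+\gamma']$. The loss is nondecreasing in $x$, since its jump at $x=w$ is $\frac12-h(s+w)+h(w)\ge0$. So no loss decreases, while $m$ increases by $O(\gamma')$.

Second, replace each short frame $b$ by $bU$, where $U$ is uniform on $[1-\theta,1+\theta]$ and $\theta=\min\{\alpha,\sigma/\mu\}$. In Appendix B, this lowers the bound on $r$ by $O(\alpha^3)$, and changes the bounds involving $b$ by at most constant factors.

**Remark 3.** For Poisson arrivals, the optimal causal cost is $\sqrt{\mu^2+2\rho c}$ [1], so the competitive ratio is $1+O(\alpha^2)$. Theorem 2 shows that this rate does not extend to all distributions with the same mean and variance.

## V. Policies That Never Store a Packet

Let $\pi_L\in\Pi_{NB}$ be the threshold policy that transmits a new packet exactly when the AoI is at least $L=1$. Its loss is $p_x(s)=(g(s+x)-g(x))\mathbf 1\{s<1\}$. This satisfies $p_x\le\min\{x,x^2/2\}$ and $TV(p_x)\le x^2$, and
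$$P(x):=\int_0^1p_x(s)\,ds=\begin{cases}x^3/6,&x\le1,\\ x/2-1/3,&x\ge1.\end{cases}$$
We have $P(x)\le\frac3{16}x^2$, with equality at $x=4/3$. In this section, suprema over $\mathcal D$ are taken over distributions with mean $\mu$ and variance $\sigma^2$.

**Theorem 3.** As $\alpha\to0$,
$$\sup_{\mathcal D}\inf_{\pi\in\Pi_{NB}}CR(\pi,\mathcal D)=1+\tfrac38\beta+o(\alpha),$$
and $\pi_L$ attains this bound.

*Proof.* The function $\varphi=\mathbb E[p_X]/\mu$ satisfies $\sup\varphi\le\alpha$ and $TV(\varphi)\le2\alpha$. As in the proof of Theorem 1, now with $\varepsilon=2\alpha$,
$$\Gamma^{\pi_L}\le\Gamma_0+\mathbb E[P(X)]/\mu+O(\alpha^{3/2}).\tag{8}$$
The upper bound follows from (7) with $\theta=3/8$.

For the lower bound, fix $x\in(1,2)$ and apply Lemma 6 with $\Lambda_0=\delta_x$. Let $\pi\in\Pi_{NB}$. In every frame with $W_i=\infty$, the conditional mean of $\ell_i\mathbf 1\{S_i<1\}$ is at least $r\mu\,p_x(S_i)$. Every other frame contains a transmission. On $\{\bar J\le1+3\alpha\}$, such frames form a fraction at most $8\mu=O(\alpha)$, by Lemma 2. The argument used for Theorem 2 now gives
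$$\Gamma^\pi\ge\Gamma_0+rP(x)-o(\alpha).\tag{9}$$
Take $x=4/3$, and use $r\ge2\beta/x^2$ and $\Gamma_{OFF}\le\Gamma_0+o(\alpha)$. ∎

Since $\kappa<3/8$, no policy in $\Pi_{NB}$ attains the limit in Corollary 1. The worst distributions for the two classes differ, so the largest gain from storing packets on a single distribution is a separate question.

**Theorem 4.** As $\alpha\to0$,
$$\sup_{\mathcal D}\frac{\inf_{\pi\in\Pi_{NB}}\Gamma^\pi}{\inf_{\pi\in\Pi}\Gamma^\pi}=1+\tfrac8{27}\beta+o(\alpha).$$

*Proof.* Every timer has loss at least $\underline p_x(s)=\min\{p_x(s),\frac12(1-s)_+^2\}$. This function is unimodal and bounded by $\min\{1,x^2\}/2$, so $TV(\underline p_x)\le x^2$. The two terms in the minimum cross at $s=1-x/2$ if $x\le1$, and at $s=1/(2x)$ if $x\ge1$. Hence
$$Q(x):=P(x)-\int_0^1\underline p_x(s)\,ds=\begin{cases}x^3/8,&x\le1,\\ (x-\frac12)^2/(2x),&x\ge1.\end{cases}$$
We have $Q(x)\le\frac4{27}x^2$, with equality at $x=3/2$.

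Apply Lemma 1, (2) and Lemma 2 to $\underline p_{X_i}(S_i)$, treating the event $\{\bar J>1+3\alpha\}$ as before. For every causal policy, this gives
$$\Gamma^\pi\ge\Gamma_0+\mathbb E[P(X)-Q(X)]/\mu-O(\alpha^{3/2}).$$
Comparing with (8), and using (7) with $\theta=8/27$, proves the upper bound.

For the lower bound, apply Lemma 6 with $\Lambda_0=\delta_{3/2}$. Consider the policy whose timer is $\infty$ for $s<1/3$, $b$ for $1/3\le s<1$, and $0$ for $s\ge1$. Its loss is $p_b(s)$ in a short frame, and lies between $\underline p_{3/2}(s)$ and $\underline p_{3/2}(s)+b$ in a long frame.

The mean loss divided by $\mu$ has supremum and total variation $O(\alpha)$. Its integral over $[0,1]$ is $r(P(3/2)-Q(3/2))+O(\alpha^2)$. By Lemmas 1 and 2 and (2), the policy costs at most
$$\Gamma_0+r\big(P(3/2)-Q(3/2)\big)+o(\alpha).$$
By (9), every policy in $\Pi_{NB}$ costs more by at least $rQ(3/2)-o(\alpha)\ge\frac8{27}\beta-o(\alpha)$. Since the cost displayed above is $1+O(\alpha)$, the result follows. ∎

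## VI. Conclusion

For fixed mean and variance and a growing transmission cost, we found the exact leading term of the optimal competitive ratio for AoI plus transmission cost. The constant is $\kappa\in(0.295,0.296)$ for general causal policies, and $3/8$ for policies that never store a packet. Thus, in this regime, a one-packet buffer and a timer remove about a fifth of the worst-case excess over the offline optimum, and no causal policy removes more. It remains open whether the optimal causal policy satisfies $CR\le1+\kappa\alpha$ for every value of $\alpha$.

## Appendix A: Proof of Lemma 3

For $k\in[0.295,0.296]$, we solve (3) with $k$ in place of $\kappa$ by a power series
$$y_k(x)=1-kx+\sum_{n\ge2}d_nx^n .$$
Comparing coefficients gives $d_2=((1-k)^2-k)/4$ and, for $n\ge2$,
$$2(n+1)\,d_{n+1}=(n+2-2k)\,d_n+\sum_{j=2}^{n-1}d_j\,d_{n+1-j}.$$
All $d_n$ are positive and decreasing in $k$, and $d_2<0.051$. By induction,
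$$d_n\le0.051\,(0.6)^{n-2},$$
because $n+1.41+0.085(n-2)\le1.2(n+1)$ for $n\ge2$.

So the series and its derivative converge uniformly for $x\in[0,0.7]$ and $k$ in the stated range. On this interval,
$$-k\le y_k'(x)\le-0.295+0.051\sum_{n\ge2}n(0.6)^{n-2}(0.7)^{n-1}<-0.12 .$$

Writing $y=y_k(x)$, define
$$B(k,x)=y\Big(\frac{y^2}{2k}-x\Big)-\frac12,$$
$$\Phi(k,x)=\frac{kx^2}2-\frac{(x+y-1)^3}6+\frac{y^4}{8k}-\frac{y^2}2+\frac{y^3}6 .$$
Conditions (4) and (5) state that $B=\Phi=0$. From (3) and (6),
$$\partial_x\Phi=y_k'\,B.\tag{10}$$

We evaluate these functions at $x=5/8$. There, the terms of the series with $n\ge7$ sum to less than $2.4\times10^{-4}$. The remaining terms give the following values, with coefficients rounded to six decimals.

| | $k=0.295$ | $k=0.296$ |
|---|---|---|
| $d_2$ | 0.050506 | 0.049904 |
| $d_3$ | 0.028704 | 0.028345 |
| $d_4$ | 0.016142 | 0.015930 |
| $d_5$ | 0.009023 | 0.008898 |
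| $d_6$ | 0.005024 | 0.004951 |
| $y_k(5/8)$ lies in | $[0.8459,\,0.8463]$ | $[0.8449,\,0.8453]$ |
| $B(k,5/8)$ lies in | $[-0.003,\,-0.001]$ | $[-0.0095,\,-0.008]$ |
| $\Phi(k,5/8)$ lies in | $[0.0002,\,0.0005]$ | $[-0.0007,\,-0.0005]$ |

Both $y_k(5/8)$ and $B(k,5/8)$ decrease with $k$. Hence $y_k(5/8)>0.84$ and $-0.01<B(k,5/8)<0$ throughout the range of $k$. On $[0,5/8]$,
$$\partial_xB=y_k'\Big(\frac{3y^2}{2k}-x\Big)-y\le-0.84 .$$
So $B(k,\cdot)$ has a unique zero $x_1(k)$ in this interval. It lies in $(0.613,0.625)$ and depends continuously on $k$.

By (10),
$$|\Phi(k,x_1(k))-\Phi(k,5/8)|\le0.012\times0.3\times0.01<4\times10^{-5}.$$
Therefore the continuous function $\Phi(k,x_1(k))$ is positive at $k=0.295$ and negative at $k=0.296$. Let $\kappa$ be a zero, and set $x_1=x_1(\kappa)$ and $y=y_\kappa$. ∎

## Appendix B: Proof of Lemma 6

*1) Matching the moments:* Let $m_1=\int x\,d\Lambda_0$. For $r\in[0,2\alpha/m]$, put
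$$p=r\mu|\Lambda_0|,\qquad b=\frac{\mu(1-rm_1)}{1-p}.$$
Then $\mathcal D$ has mean $\mu$. For small $\alpha$ we have $\mu\le\xi$ and $rm_1\le1/2$. Thus $p\le rm_1$, and $\mu/2\le b\le\mu$.

The second moment $(1-p)b^2+r\mu m$ is continuous in $r$. It equals $\mu^2$ at $r=0$, and is at least $2\alpha\mu=\mu^2+\sigma^2$ at $r=2\alpha/m$. Choose $r$ at which it equals $\mu^2+\sigma^2$. Since $b\le\mu$, we get $r\mu m\ge\sigma^2$, i.e., $r\ge2\beta/m$.

*2) An offline policy:* Call a frame *long* if it is drawn from $\Lambda_0$, and *short* otherwise. Ignoring an initial segment, divide the frames into i.i.d. groups. Each group consists of a long frame of length $Y\le2$, followed by all short frames up to the next long one. Let $Z$ be the total length of these short frames.

Groups occur at rate $p/\mu=r|\Lambda_0|=O(\alpha)$ per unit time. For each fixed $u$,
$$\mathbb P(Z<u)\le p\,(u/b+1)=O(\alpha).\tag{11}$$

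Our offline policy sends packets only at their generation times, so a cycle of length $T$ costs $T+\frac12(T-1)^2$. It always sends the packet that starts a group. Define the *excess* of a group as its cost minus the sum of $X_i+g(X_i)$ over its frames.

If $Z<2$, the policy sends nothing else in the group. The group has length less than $4$, so its excess is at most $9/2$.

Suppose $Z\ge2$. If $Y>1$, make the long frame a cycle by itself, at cost exactly $Y+g(Y)$, and let $Z'=Z$. If $Y\le1$, let $Z'=Y+Z$. Divide the last $Z'$ time units of the group into $n=\lfloor Z'\rfloor$ equal parts, each of length in $[1,1+1/n)$. Send the first packet generated at or after each interior division point.

These points all lie in the stretch of short frames. Hence each of the $n$ resulting cycles has length within $1/n+b$ of $1$. The excess of the group is at most
$$\frac n2\Big(\frac1n+b\Big)^2\le\frac1{\lfloor Z\rfloor}+\mu^2(Y+Z).$$

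By (11) and bounded convergence, the expected excess of a group is at most $o(1)+\mu^2\,\mathbb E[Y+Z]$. The renewal reward theorem now gives
$$\Gamma_{OFF}\le\Gamma_0+O(\alpha)\cdot o(1)+\mu^2=\Gamma_0+o(\alpha).\qquad∎$$

## References

[1] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," in *Proc. IEEE INFOCOM*, 2021. arXiv:2104.10905.

[2] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953, 2022.

[3] Y.-P. Hsu, "Age of information: Whittle index for scheduling stochastic arrivals," arXiv:1801.03422, 2018.

[4] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130, 2026.

[5] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

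[6] P. Zou, O. Ozel, and S. Subramaniam, "Waiting before serving: A companion to packet management in status update systems," arXiv:1901.02873, 2019.

[7] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137, 2019.

[8] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573, 2024.

[9] A. R. Karlin, C. Kenyon, and D. Randall, "Dynamic TCP acknowledgment and other stories about $e/(e-1)$," *Algorithmica*, 2003.

[10] T. Lu, R. Ren, and S. Liu, "Stochastic aggregation with prescribed resources and additive delay," arXiv:2611.13757, 2026.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[12] A. Khanafer, M. Kodialam, and K. P. N. Puttaswamy, "The constrained ski-rental problem and its application to online cloud cost optimization," in *Proc. IEEE INFOCOM*, 2013.

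[13] R. P. Kertz, "Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality," *J. Multivariate Anal.*, 1986.

[14] D. P. Kennedy and R. P. Kertz, "A prophet inequality for independent random variables with finite variances," *J. Appl. Probab.*, 1997.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
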